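\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Most stringent tests for the $\alpha$-Brownian bridge]{Asymptotically most stringent tests for the $\alpha$-Brownian bridge and for a unit root}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study tests of $\alpha=\alpha_0$ against $\alpha>\alpha_0$ for an $\alpha$-Brownian bridge observed until time $T<1$, and ask how close a single test of level $q$ can stay to the power envelope. For $\alpha_0\ge1/2$ and $q\le1/4$ the smallest possible maximal gap is of exact order $\sqrt{\ell}/(a+\ell)^2$, where $\ell=\ln(1/q)$ and $a=(\alpha_0-1/2)|\ln(1-T)|$. We find its sharp asymptotics whenever $a+\ell\to\infty$. For $\alpha_0<1/2$ the gap does not vanish uniformly in $T$ as $q\to0$.

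The case $\alpha_0=1/2$ is the limit experiment of the Gaussian unit root problem. There the gap is asymptotic to $\ell^{-3/2}/(16e\sqrt\pi)$ as $q\to0$. The Dickey--Fuller $t$-test attains this bound, and the point optimal test that touches the envelope at power $p$ attains it if and only if $p=1/2$. The Dickey--Fuller coefficient test is worse by a factor of order $\ell$. The same sharp bound holds for invariant tests under an unknown linear trend. This proves, in the limit of small levels, the near optimality that Elliott, Rothenberg and Stock found numerically.
\end{abstract}

\maketitle

\section{Introduction}\label{S:Intro}

Let $W$ be a standard Brownian motion and let $X$ solve
\[ dX_t=dW_t-\frac{\alpha X_t}{1-t}\,dt,\qquad X_0=0,\quad 0\le t<1. \]
For $\alpha>0$ this is the $\alpha$-Brownian bridge, which is pulled back to $0$ at time $1$. We observe $X$ until a time $0<T<1$, so every real $\alpha$ may be allowed. Write $\Prob^{(\alpha)}$ for the law of the observation and put $I_T=\int_0^TX_t^2(1-t)^{-2}dt$. By Proposition~1 in G\"orgens~\cite{Gor14}, whose proof by Girsanov's theorem applies to all real parameters,
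\begin{equation}\label{E:LRX}
\frac{d\Prob^{(\alpha_1)}}{d\Prob^{(\alpha_0)}}=\exp\left(\frac{\alpha_0-\alpha_1}{2}\Big(\frac{X_T^2}{1-T}+(\alpha_0+\alpha_1-1)I_T+\ln(1-T)\Big)\right).
\end{equation}
For $\alpha_0+\alpha_1\ge1$ the null distribution of this ratio is computed in~\cite{Gor14}, which gives the most powerful test of $\alpha_0$ against $\alpha_1$. But that test depends on $\alpha_1$, and $\alpha_1$ is rarely known. We therefore consider
\[ H_0:\alpha=\alpha_0\qquad\text{vs.}\qquad H_+:\alpha>\alpha_0\quad(\text{or } H_-:\alpha<\alpha_0), \]
and determine how much power is lost by not knowing the alternative.

A test of level $q$ is a statistic $\delta$ with values in $[0,1]$ and $\E^{(\alpha_0)}\delta\le q$. The \emph{power envelope} $\beta^*(\alpha_1)$ is the power at $\alpha_1$ of the Neyman--Pearson test of level $q$ against $\alpha_1$. The \emph{shortcoming} of $\delta$ and its optimal value are
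\[ \Delta(\delta)=\sup_{\alpha_1}\big(\beta^*(\alpha_1)-\E^{(\alpha_1)}\delta\big),\qquad \Delta^*=\inf_\delta\Delta(\delta), \]
where $\alpha_1$ runs through the alternative and $\delta$ through all tests of level $q$. A test with $\Delta(\delta)=\Delta^*$ is called most stringent~\cite{Leh05}. Natural candidates are the Neyman--Pearson tests themselves, also called point optimal tests, and the \emph{$t$-test} $\delta_S$. The latter rejects in favor of $H_+$ for large values of
\[ S=(\hat\alpha-\alpha_0)\sqrt{I_T}, \]
where $\hat\alpha$ is the maximum likelihood estimator. The statistic $S$ is the signed root of the likelihood ratio statistic. All critical values are chosen to give size exactly $q$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put
\[ a=(\alpha_0-1/2)|\ln(1-T)|,\qquad \ell=\ln(1/q),\qquad z=\Phi^{-1}(1-q). \]
For $a\ge0$ and the alternative $H_\pm$ define
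\begin{equation}\label{E:m}
m=a+z^2\pm z\sqrt{z^2+2a},\qquad \kappa=\frac{m}{2(m+a)^3},
\end{equation}
and
\[ K(z,w)=\max_{x\ge-z}\,(z+x)(x-w)^2\varphi(x),\qquad K(z)=\min_{w\in\R}K(z,w). \]
We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f/g$ stays between two positive constants. Our main result is the following.

\begin{theorem}\label{T:Main}
Let $\alpha_0\ge1/2$, $0<T<1$ and $0<q\le1/4$ vary in such a way that $a+\ell\to\infty$. For the alternative $H_-$ assume in addition that $\ell=O(a)$.
\begin{enumerate}
\item The optimal shortcoming satisfies $\Delta^*\sim\kappa K(z)$.
\item If $\alpha_1$ varies in the alternative so that $\beta^*(\alpha_1)\to\Phi(w)$ for some $w\in\R$, then the shortcoming of the Neyman--Pearson test against $\alpha_1$ is asymptotic to $\kappa K(z,w)$.
\item For the alternative $H_+$ we have $\Delta(\delta_S)\sim\kappa K(z,0)$.
\end{enumerate}
\end{theorem}

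For instance, if $\alpha_0>1/2$ and $q$ are fixed and $T\to1$, then $\Delta^*\sim K(z)/(16a^2)$. The next theorem gives the order of $\Delta^*$ without passing to a limit, and shows that the condition $\alpha_0\ge1/2$ cannot be dropped.

\begin{theorem}\label{T:Uniform}
Consider the alternative $H_+$.
\begin{enumerate}
\item There are absolute constants $c,C>0$ such that, for all $\alpha_0\ge1/2$, $0<T<1$ and $0<q\le1/4$,
\[ \frac{c\sqrt\ell}{(a+\ell)^2}\le\Delta^*\le\Delta(\delta_S)\le\frac{C\sqrt\ell}{(a+\ell)^2}. \]
\item Fix $\alpha_0<1/2$ and $q_0>0$, and let $q=q_0(1-T)^{1/2-\alpha_0}$. Then $\liminf_{T\to1}\Delta^*>0$.
\end{enumerate}
In particular, $\sup_T\Delta^*\to0$ as $q\to0$ if and only if $\alpha_0\ge1/2$.
\end{theorem}

Note that $\alpha_0\ge1/2$ holds exactly when every alternative in $H_+$ satisfies the condition $\alpha_0+\alpha_1\ge1$ of~\cite{Gor14}. The obstruction in (ii) is a two-sided testing problem hidden around $\alpha_1=1-\alpha_0$.

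The most interesting case is $\alpha_0=1/2$. Then $a=0$ for every $T$, and no normal approximation to the null distribution is available. After a time change this is the limit experiment for testing a unit root against stationarity in a Gaussian autoregression~\cite{ERS96}. The tests based on $S$ and $\hat\alpha$ become the $t$-test and the coefficient test of Dickey and Fuller~\cite{DF79}, and the test that rejects for small $I_T$ is of the type proposed by Sargan and Bhargava~\cite{SB83}.

\begin{theorem}\label{T:Unit}
Let $\alpha_0=1/2$, consider the alternative $H_+$, and let $q\to0$.
\begin{enumerate}
\item We have
\[ \Delta(\delta_S)\sim\Delta^*\sim\frac{1}{16e\sqrt\pi}\,\ell^{-3/2}. \]
\item Fix $0<p<1$ and let $\delta$ be the Neyman--Pearson test against an alternative with $\beta^*(\alpha_1)=p$. Then
\[ \frac{\Delta(\delta)}{\Delta^*}\longrightarrow\max_{x\in\R}\frac{(x-\Phi^{-1}(p))^2\varphi(x)}{2\varphi(\sqrt2)}, \]
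and the limit equals $1$ if and only if $p=1/2$.
\item The tests that reject for large $\hat\alpha$ and for small $I_T$ have shortcomings asymptotic to
\[ \frac{4\ln(4/3)-1}{8\sqrt\pi}\,\ell^{-1/2}\qquad\text{and}\qquad\frac{2\ln2-1}{4\sqrt\pi}\,\ell^{-1/2}, \]
respectively.
\end{enumerate}
\end{theorem}

The three constants in (i) and (iii) are about $0.013$, $0.011$ and $0.054$. Theorem~\ref{T:Trend} extends (i) and (ii) to the model with an unknown linear trend.

Theorem~\ref{T:Main} also applies to interval estimation. Let $F_\alpha$ be the distribution function of $\hat\alpha$ under $\Prob^{(\alpha)}$.

\begin{cor}\label{C:CI}
For $0<T<1$ and $0<q\le1/4$ the set $\{\alpha:q\le F_\alpha(\hat\alpha)\le1-q\}$ is an interval, and it covers every true value $\alpha\in\R$ with probability exactly $1-2q$. If $\alpha_0>1/2$ and $q$ are fixed and $T\to1$, then each of the two one-sided tests of $\alpha_0$ that it inverts has shortcoming asymptotic to $K(z,z)/(16a^2)$, which is the optimal order.
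\end{cor}

\begin{remark}
Theorem~\ref{T:Unit} is asymptotic in the level, and the constants in Theorem~\ref{T:Uniform} are not explicit. We do not prove a numerical bound at a given level such as $q=0.05$. The alternative $H_-$ at $\alpha_0=1/2$ is not covered.
\end{remark}

The proofs rest on two observations. First, the loss of power is an integral over the thin strip between two rejection regions. Its asymptotics need only the leading term of a density, and no expansion of the two powers. Second, when $a+\ell$ is large, all relevant alternatives are strongly mean reverting, even if the null hypothesis is not. We can therefore use a local limit theorem under the alternative, and return to the null hypothesis by the exact formula~\eqref{E:LRX}.

The $\alpha$-Brownian bridge goes back to~\cite{Bre90}. Tests of simple hypotheses were studied in~\cite{Zha13} and~\cite{Gor14}. G\"orgens and Thulin~\cite[Section~4]{GT14} raised composite hypotheses and confidence intervals as open problems. Inverting the distribution of an estimator, as in Corollary~\ref{C:CI}, is a standard construction (see~\cite{And93}); what is new there is the bound on the loss. In the unit root problem, Elliott, Rothenberg and Stock~\cite{ERS96} computed the envelope numerically. They observed that the point optimal test with $p=1/2$ (see also~\cite{Kin87}) and a suitably detrended $t$-test stay very close to it. Jansson and Nielsen~\cite{JN12} found the same for likelihood ratio tests. We are not aware of an earlier theorem that determines the size of this gap.

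For independent observations and a fixed level, third order theory expresses the loss of power through statistical curvature; see~\cite{Efr75}, including Pfanzagl's discussion, and~\cite[Chapter~6]{Ama85}. The profile $(z+x)(x-w)^2\varphi(x)$, and the fact that the likelihood ratio test corresponds to $w=0$, are known from that theory. Higher order theory for stationary time series is developed in~\cite{Tan91}. Kallenberg~\cite{Kal78,Kal81} studied shortcomings in exponential families at levels that tend to zero with the sample size. These results need a growing amount of information under the null hypothesis, whereas in Theorem~\ref{T:Unit} the experiment is fixed.

Section~\ref{S:Prel} reduces the problem to an Ornstein--Uhlenbeck process and treats $\alpha_0<1/2$. Section~\ref{S:Short} proves Theorem~\ref{T:Main}, Theorem~\ref{T:Uniform}(i) and Corollary~\ref{C:CI}. Unit root tests are the subject of Section~\ref{S:OU}. Two computations are deferred to Section~\ref{S:Details}.

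\section{Preliminary results and a special case}\label{S:Prel}

\subsection{The likelihood ratio after a time change}

Put $L=-\ln(1-T)$ and $\theta=(\alpha-1/2)L$. For $0\le s\le1$ let $t=1-e^{-Ls}$ and $Y_s=X_t/\sqrt{L(1-t)}$. By It\^o's formula,
\begin{equation}\label{E:OU}
dY_s=dW'_s-\theta Y_s\,ds,\qquad Y_0=0,
\end{equation}
with a standard Brownian motion $W'$. From now on $\theta$ is the parameter, $\Prob_\theta$ is the law of $Y$, and the null hypothesis is $\theta=a$. With $A=Y_1^2$ and $V=\int_0^1Y_s^2ds=I_T/L^2$, formula~\eqref{E:LRX} reads
\begin{equation}\label{E:LR}
\frac{d\Prob_\theta}{d\Prob_{\theta'}}=\exp\Big(\frac{\theta-\theta'}2\big(1-A-(\theta+\theta')V\big)\Big).
\end{equation}
Hence $\hat\theta=(1-A)/(2V)$ and $S=(\hat\theta-a)\sqrt V$. In particular, $\Delta^*$ depends only on $a$, $q$ and the side of the alternative.

For $\theta>0$ let
\[ Z_\theta=\sqrt{2\theta^3}\Big(\frac1{2\theta}-V\Big),\qquad N_\theta=\sqrt{2\theta}\,Y_1. \]
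The following local limit theorem is proved in Section~\ref{S:Details}.

\begin{lemma}\label{L:LLT}
For all large $\theta$ the pair $(Z_\theta,N_\theta)$ has a density $f_\theta$ under $\Prob_\theta$ with
\[ f_\theta(\zeta,n)\le C\exp(-2|\zeta|-2n^2/5), \]
where $C$ is an absolute constant. Moreover, $f_\theta(\zeta,n)\to\varphi(\zeta)\varphi(n)$ locally uniformly as $\theta\to\infty$.
\end{lemma}

The measures $\Prob_\theta$ are equivalent, so $(A,V)$ has a density under each of them. Thus none of the specific tests we consider needs randomization.

\subsection{Power functions}

\begin{lemma}\label{L:Mono}
Let $R\subset[0,\infty)^2$ be a Borel set whose indicator is non-increasing in both coordinates. Then $\Prob_\theta((A,V)\in R)$ is non-decreasing in $\theta\in\R$.
\end{lemma}

\begin{proof}
The process $Q=Y^2$ solves $dQ=(1-2\theta Q)ds+2\sqrt Q\,dW''$ for some Brownian motion $W''$. This equation has pathwise unique solutions. By the comparison theorem~\cite[Chapter~IX, \S3]{RY99}, solutions driven by the same Brownian motion decrease as $\theta$ increases.
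\end{proof}

Let $\delta_\theta$ be the Neyman--Pearson test of level $q$ against $\theta$. If $\theta+a>0$, then~\eqref{E:LR} and Lemma~\ref{L:Mono} show that its power is non-decreasing as the parameter moves in the direction of the alternative. Write $\delta_\theta=\Ind(\Lambda_\theta>1)$, where $\Lambda_\theta=c_\theta\,d\Prob_\theta/d\Prob_a$ with a constant $c_\theta>0$.

\begin{lemma}\label{L:Loss}
Every test $\delta$ of level $q$ satisfies
\[ \beta^*(\theta)-\E_\theta\delta\ge\E_\theta\big[|\delta_\theta-\delta|\,|1-1/\Lambda_\theta|\big], \]
with equality if $\E_a\delta=q$.
\end{lemma}

\begin{proof}
The product $(\delta_\theta-\delta)(1-1/\Lambda_\theta)$ is non-negative. So the right-hand side equals $\E_\theta(\delta_\theta-\delta)-c_\theta^{-1}(q-\E_a\delta)$.
\end{proof}

\subsection{The case $\alpha_0<1/2$}

Here and below, $\chi$ denotes the square of a standard normal variable.

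\begin{proof}[Proof of Theorem~\ref{T:Uniform}(ii)]
Put $b=-a$, so that $b\to\infty$ and $q=q_0e^{-b}$. Let $\theta_\pm=b\pm\sqrt{2b}$. By~\eqref{E:LR},
\[ \frac{d\Prob_a}{d\Prob_b}=e^{-b}e^{N_b^2/2},\qquad M_\pm:=\frac{d\Prob_{\theta_\pm}}{d\Prob_b}=\exp\Big(\pm Z_b\mp\frac{N_b^2}{2\sqrt{2b}}-bV\Big). \]
By Lemma~\ref{L:LLT}, under $\Prob_b$ the triple $(M_+,M_-,N_b^2)$ converges in law to $(e^{\zeta-1/2},e^{-\zeta-1/2},\chi)$, where $\zeta$ is standard normal and independent of $\chi$. The variables $M_\pm$ are uniformly integrable, since they and their limits have mean one.

The test $\delta_{\theta_\pm}$ rejects when $M_\pm>\lambda_\pm e^{N_b^2/2}$ for some $\lambda_\pm>0$. For fixed $\lambda>0$, uniform integrability gives
\[ e^b\,\Prob_a\big(M_\pm>\lambda e^{N_b^2/2}\big)\longrightarrow\E\big[e^{\chi/2}\,\Ind(e^{\zeta-1/2}>\lambda e^{\chi/2})\big]. \]
The limit is the same for both signs. It is continuous in $\lambda$ and decreases strictly from $\infty$ to $0$. Hence $\lambda_+$ and $\lambda_-$ both converge to the value $\lambda$ at which it equals $q_0$.

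Apply Lemma~\ref{L:Loss} at $\theta_+$ and at $\theta_-$, and keep only the event on which $\delta_{\theta_+}=1$ and $\delta_{\theta_-}=0$. This gives
\[ 2\Delta^*\ge\E_b\min\big\{(M_+-\lambda_+e^{N_b^2/2})^+,\ (\lambda_-e^{N_b^2/2}-M_-)^+\big\}. \]
The minimum converges in law to a variable that is positive when $\chi\le1$ and $\zeta$ is large. Fatou's lemma finishes the proof.
\end{proof}

\section{The shortcoming of one-sided tests}\label{S:Short}

In Sections~\ref{SS:Coord}--\ref{SS:Proof} all limits are taken along a sequence of parameters as in Theorem~\ref{T:Main}. Constants $C$ do not depend on the position in the sequence, and inequalities are claimed from some position on. It suffices to prove each assertion along a subsequence of any given subsequence, so we assume $z\to z_\infty\in(2/3,\infty]$.

\subsection{Local coordinates}\label{SS:Coord}

Let $\varsigma=\pm1$ for the alternative $H_\pm$. By~\eqref{E:m} we have $m-a=\varsigma z\sqrt{2m}$, and the two values of $m$ have product $a^2$. The assumptions therefore give $m\asymp a+\ell\to\infty$ for both signs. We parametrize the alternative by
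\[ \theta(x)=m+\varsigma x\sqrt{2m},\qquad x>-z. \]
Put $\bar x=3\ln m$, and call $x$ \emph{moderate} if $x>-z$ and $|x|\le\bar x$. Uniformly in moderate $x$ we have $\theta(x)/m\to1$. Introduce the statistics
\[ U=\varsigma\sqrt{2m^3}\Big(\frac1{2m}-V-\frac A{m+a}\Big),\qquad N=\sqrt{2m}\,Y_1,\qquad\xi=N^2. \]
For moderate $x$ and $\theta=\theta(x)$, substitution in~\eqref{E:LR} gives
\begin{equation}\label{E:LRU}
\ln\frac{d\Prob_\theta}{d\Prob_a}=\mathrm{const}+\sigma_x(U+\eps_x\xi),
\end{equation}
where
\[ \sigma_x=\frac{(z+x)(\theta+a)}{2m},\qquad\eps_x=\frac{mx}{(m+a)(\theta+a)}. \]
For $x=0$ the constant is $(m-a)^2/(4m)$. So, with $\sigma=\sigma_0\ge z/2$,
\begin{equation}\label{E:LR0}
d\Prob_a=e^{-z^2/2-\sigma U}\,d\Prob_m.
\end{equation}
Put $\eta=m/(m+a)^2\asymp1/m$, and let $\bar\sigma$ be $1$ plus the supremum of $\sigma_x$ over moderate $x$. Then $\bar\sigma=O(\sqrt m)$ and, uniformly in moderate $x$,
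\begin{equation}\label{E:Scales}
\eps_x=(1+o(1))\eta x,\qquad\sigma_x\eta^2=(1+o(1))\kappa(z+x),\qquad\bar\sigma\eta\bar x\to0.
\end{equation}

Let $p_x$ be the density of $(U,N)$ under $\Prob_{\theta(x)}$. We have $N_\theta=(\theta/m)^{1/2}N$ and
\[ Z_\theta=\Big(\frac\theta m\Big)^{3/2}\Big(\varsigma\Big(U-\frac{mx}\theta\Big)+\frac{\sqrt{m/2}}{m+a}\,\xi\Big). \]
The Jacobian of this map is $(\theta/m)^2$. Moreover, $mx/\theta-x\to0$ uniformly in moderate $x$, and the coefficient of $\xi$ tends to $0$. Thus Lemma~\ref{L:LLT} gives, for moderate $x$,
\begin{equation}\label{E:Dens}
p_x(u,n)\le Ce^{-|u-x|-n^2/3},\qquad p_x(u,n)-\varphi(u-x)\varphi(n)\to0,
\end{equation}
where the convergence is uniform for bounded $(x,u,n)$.

\subsection{Critical values}

Define $c_0$ by $\Prob_a(U>c_0)=q$.

\begin{lemma}\label{L:Size}
Let $c\to c_\infty\in\R$.
\begin{enumerate}
\item We have $\Prob_a(U>c)\asymp\sigma^{-1}e^{-z^2/2-\sigma c}$. The ratio $\Prob_a(U>c)/q$ has a limit in $[0,1)$ if $c_\infty>0$, and in $(1,\infty]$ if $c_\infty<0$. In particular, $c_0\to0$.
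\item Let $\eps>0$ with $\eps\to0$ and $\sigma\eps\to\nu\in[0,\infty)$. Let $h_m\to h$ pointwise on $[0,\infty)$, with $|h_m(\xi)|\le C(1+\xi^2)$ and $\sigma\eps|h_m(\xi)|\le C+0.3\,\xi$. Then
\[ \frac{\Prob_a(U>c)-\Prob_a(U>c+\eps h_m(\xi))}{\eps\,e^{-z^2/2-\sigma c}}\longrightarrow\varphi(c_\infty)\,\E\int_0^{h(\chi)}e^{-\nu v}dv. \]
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{E:LR0},
\[ \Prob_a(U>c)=\sigma^{-1}e^{-z^2/2-\sigma c}\int_\R\int_0^\infty e^{-v}p_0(c+v/\sigma,n)\,dv\,dn. \]
By~\eqref{E:Dens} and $\sigma\ge1/3$, the integral stays between two positive constants. If $z_\infty=\infty$, then $\sigma\to\infty$ and $\Prob_a(U>c)/q\asymp(z/\sigma)e^{-\sigma c}$. This tends to $0$ for $c_\infty>0$ and to $\infty$ for $c_\infty<0$. If $z_\infty<\infty$, then $a/m\to1$ and $\sigma\to z_\infty$, so $\Prob_a(U>c)\to1-\Phi(z_\infty+c_\infty)$. This proves (i).

By~\eqref{E:LR0}, the quotient in (ii) equals
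\[ \int_\R\int_0^{h_m(n^2)}e^{-\sigma\eps v}p_0(c+\eps v,n)\,dv\,dn. \]
The inner integral is bounded in modulus by $C(1+n^4)e^{(0.3-1/3)n^2}$, so dominated convergence applies.
\end{proof}

\begin{lemma}\label{L:NP}
For moderate $x$ the test $\delta_{\theta(x)}$ rejects when $U>g_x(\xi)$, where
\[ g_x(\xi)=c_0-\eps_x(\xi-d_x) \]
and $d_x\to1$ uniformly in $x$.
\end{lemma}

\begin{proof}
The form of the test follows from~\eqref{E:LRU}, and we may take $d_0=1$. Consider any sequence of moderate $x\ne0$ of constant sign, and fix $d\ne1$. Apply Lemma~\ref{L:Size}(ii) with $c=c_0$, $\eps=|\eps_x|$, $\nu=0$ and $h_m(\xi)=-\operatorname{sgn}(x)(\xi-d)$. Since $\E\chi=1$, the difference $q-\Prob_a(U>c_0-\eps_x(\xi-d))$ eventually has the sign of $x(d-1)$. It is monotone in $d$, so its zero $d_x$ tends to $1$.
\end{proof}

By~\eqref{E:Dens} and Lemma~\ref{L:NP},
\begin{equation}\label{E:Env}
\beta^*(\theta(x))-\Phi(x)\to0\qquad\text{uniformly for bounded }x>-z.
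\end{equation}
The monotonicity of the power of $\delta_{\theta(x)}$ also gives
\begin{equation}\label{E:EnvMono}
\beta^*(\theta(x))\le\beta^*(\theta(x'))\qquad\text{if }-z<x<x'\text{ and }x\le\bar x.
\end{equation}

\subsection{Tests with an almost linear boundary}

\begin{prop}\label{P:Short}
Let $\delta=\Ind(U>g(\xi))$ have size $q$, and let $\E_{\theta(x)}\delta$ be non-decreasing in $x$. Suppose that $g=c_0+\eta h_m$, where $h_m(\xi)\to-w(\xi-1)$ pointwise for some $w\in\R$, and
\begin{equation}\label{E:Dom}
|h_m(\xi)|\le C(1+\xi^2),\qquad\bar\sigma\eta|h_m(\xi)|\le C+0.3\,\xi.
\end{equation}
Then $\Delta(\delta)\sim\kappa K(z,w)$.
\end{prop}

\begin{proof}
Write $D(x)=\beta^*(\theta(x))-\E_{\theta(x)}\delta$. First let $x$ be moderate. Then $\Lambda_{\theta(x)}=\exp(\sigma_x(U-g_x(\xi)))$. Let $J_x(n)$ be the interval with endpoints $0$ and $(g-g_x)(n^2)/\eta$. Lemma~\ref{L:Loss} and the substitution $u=g_x(n^2)+\eta v$ give
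\begin{equation}\label{E:Strip}
\frac{D(x)}{\sigma_x\eta^2}=\int_\R\int_{J_x(n)}\frac{|1-e^{-\sigma_x\eta v}|}{\sigma_x\eta}\;p_x\big(g_x(n^2)+\eta v,n\big)\,dv\,dn.
\end{equation}
The length of $J_x(n)$ is at most $C(1+|x|)(1+n^4)$. For $v\in J_x(n)$, Lemma~\ref{L:NP}, \eqref{E:Scales} and~\eqref{E:Dom} imply
\[ \sigma_x\eta|v|+|u|\le|c_0|+\bar\sigma\big(|g(n^2)-c_0|+|g_x(n^2)-c_0|\big)\le C+0.31\,n^2. \]
By~\eqref{E:Dens}, the integrand in~\eqref{E:Strip} is thus at most $C|v|e^{-|x|-n^2/50}$. Hence
\begin{equation}\label{E:Tail}
D(x)\le C\kappa z\,(1+|x|)^3e^{-|x|}\qquad\text{for moderate }x.
\end{equation}
If $x\to x_\infty\in\R$, the second endpoint of $J_x(n)$ tends to $(x_\infty-w)(n^2-1)$, and the integrand tends to $|v|\varphi(x_\infty)\varphi(n)$. Since $\E(\chi-1)^2=2$, dominated convergence gives
\begin{equation}\label{E:Local}
D(x)=\kappa(z+x)\big((x-w)^2\varphi(x)+o(1)\big)
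\end{equation}
uniformly for bounded $x>-z$.

It remains to consider $|x|>\bar x$. By~\eqref{E:Dom}, $|g(\xi)|\le C+0.3\,\xi$. For $x>\bar x$, monotonicity of the power and~\eqref{E:Dens} yield
\[ D(x)\le\Prob_{\theta(\bar x)}(U\le g(\xi))\le C\int_\R e^{g(n^2)-\bar x-n^2/3}dn\le Cm^{-3}. \]
For $-z<x<-\bar x$ we use~\eqref{E:EnvMono} and obtain in the same way
\[ D(x)\le\beta^*(\theta(-\bar x))=\Prob_{\theta(-\bar x)}(U>g_{-\bar x}(\xi))\le Cm^{-3}. \]
Both bounds are $o(\kappa z)$, because $\kappa\asymp m^{-2}$. Together with~\eqref{E:Tail} and~\eqref{E:Local} this shows $\sup_xD(x)=\kappa(K(z,w)+o(z))$. Finally, $K(z,w)\ge\varphi(2)z$, as one sees by taking $x=0$ or $x=2$.
\end{proof}

The boundary of the $t$-test is described by the next lemma, which is proved in Section~\ref{S:Details}.

\begin{lemma}\label{L:t}
Let $\varsigma=1$, let $x>-z$ be bounded, and put $\theta=\theta(x)$ and $\tau=(\theta-a)/\sqrt{2\theta}$. Then $\{S>\tau\}=\{U>g(\xi)\}$ for a function $g$ with $g(0)=mx/\theta$,
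\[ |g(\xi)-g(0)+\eps_x\xi|\le Cm^{-3/2}(\xi+\xi^2),\qquad\bar\sigma|g(\xi)-g(0)|\le(1/4+o(1))\,\xi. \]
\end{lemma}

\subsection{Proof of the main theorem}\label{SS:Proof}

\begin{proof}[Proof of Theorem~\ref{T:Main}]
(ii) Let $\alpha_1$ correspond to $\theta(x)$. By~\eqref{E:Env} and~\eqref{E:EnvMono} the assumption means that $x\to w$. By Lemmas~\ref{L:Mono} and~\ref{L:NP} and by~\eqref{E:Scales}, Proposition~\ref{P:Short} applies to $g=g_x$.

(iii) Fix $x\ne0$ with $|x|<2/3$, and take $\tau$ and $g$ from Lemma~\ref{L:t}. The functions $h_m=(g-g(0))/\eta$ satisfy~\eqref{E:Dom} and tend to $-x\xi$. Apply both parts of Lemma~\ref{L:Size} with $c=g(0)\to x$ and $\eps=\eta$. Since $\sigma\eta\to0$, we get $\Prob_a(S>\tau)\sim\Prob_a(U>g(0))$, so $\Prob_a(S>\tau)$ is eventually below $q$ if $x>0$ and above $q$ if $x<0$. As $\tau$ increases with $x$, the critical value of $\delta_S$ is of the form $\tau$ in Lemma~\ref{L:t} with $x\to0$.

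For this critical value, $h_m=(g-g(0))/\eta$ tends to $0$ and satisfies~\eqref{E:Dom}. For fixed $d$, Lemma~\ref{L:Size}(ii) shows that the region $\{U>c_0+\eta(d+h_m(\xi))\}$ eventually has size below $q$ if $d>0$ and above $q$ if $d<0$. Therefore $g(0)=c_0+o(\eta)$. The rejection region is $\{A+2aV+2\tau\sqrt V<1\}$ with $\tau>0$, so the power is monotone by Lemma~\ref{L:Mono}. Now Proposition~\ref{P:Short} applies with $w=0$.

(i) Let $\rho(x)=(1+x/z_\infty)^+\varphi(x)$ and $K_\infty(w)=\max_x\rho(x)(x-w)^2$. Then $K(z,w)/z\to K_\infty(w)$ locally uniformly in $w$, and $K(z,w)/z\ge\varphi(0)w^2$. Thus $K(z)/z\to\min K_\infty>0$. Since $\rho(x)\ge\rho(-x)$ for $x\ge0$, the minimum is attained at some $w\ge0$. Part (ii), applied to $\delta_{\theta(w)}$, gives
\[ \limsup\Delta^*/(\kappa z)\le\min K_\infty. \]

For the lower bound let $r=\liminf\Delta^*/(\kappa z)$. Fix $-z_\infty<x_1<x_2$ and positive weights $\pi_1,\pi_2$ with sum $1$, and write $\rho_i=\rho(x_i)$. Let $\Sigma$ be the set of $(u,n)$ such that $u$ lies strictly between $g_{x_1}(n^2)$ and $g_{x_2}(n^2)$. On the event $\{(U,N)\in\Sigma\}$ exactly one of the two Neyman--Pearson tests rejects. So $|\delta_{\theta(x_1)}-\delta|+|\delta_{\theta(x_2)}-\delta|=1$ there, for every test $\delta$. Averaging Lemma~\ref{L:Loss} over the two alternatives gives
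\[ \Delta^*\ge\iint_\Sigma\min_{i=1,2}\Big\{\pi_i\big|1-e^{-\sigma_{x_i}(u-g_{x_i}(n^2))}\big|\,p_{x_i}(u,n)\Big\}\,du\,dn. \]
Substitute $v=|u-g_{x_1}(n^2)|/\eta$ and put $\Gamma=(x_2-x_1)|\chi-1|$. Fatou's lemma, \eqref{E:Scales}, \eqref{E:Dens} and Lemma~\ref{L:NP} yield
\[ r\ge\E\int_0^\Gamma\min\{\pi_1\rho_1v,\ \pi_2\rho_2(\Gamma-v)\}\,dv=\frac{(x_2-x_1)^2}{(\pi_1\rho_1)^{-1}+(\pi_2\rho_2)^{-1}}. \]
With $\pi_i$ proportional to $\rho_i^{-1/2}$ this becomes
\[ x_2-x_1\le\sqrt{r/\rho_1}+\sqrt{r/\rho_2}. \]
Thus the compact intervals with center $x$ and radius $\sqrt{r/\rho(x)}$, for $x>-z_\infty$, intersect pairwise. They therefore have a common point $w$. For this point $K_\infty(w)\le r$, so $r\ge\min K_\infty$.
\end{proof}

\begin{remark}
The tests that give the upper bounds have monotone power. For the alternative $H_+$, Theorem~\ref{T:Main} therefore remains true with the composite null hypothesis $\alpha\le\alpha_0$.
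\end{remark}

\subsection{Uniform bounds and confidence intervals}

\begin{proof}[Proof of Theorem~\ref{T:Uniform}(i)]
For $q\le1/4$ we have $K(z)\asymp K(z,0)\asymp z\asymp\sqrt\ell$ and $\kappa\asymp(a+\ell)^{-2}$. By Theorem~\ref{T:Main} the bounds hold whenever $a+\ell$ exceeds some absolute constant. The remaining pairs $(a,q)$ form a compact subset of $[0,\infty)\times(0,1/4]$. On this set the upper bound is trivial, and we must show that $\Delta^*$ is bounded away from zero.

Suppose that $(a_k,q_k)\to(a,q)$ in this set, and that tests $\delta_k$ of level $q_k$ for $a_k$ have shortcomings tending to $0$. Along a subsequence, $\delta_k$ converges weakly$^*$ in $L_\infty(\Prob_0)$ to a test $\delta$. Since $\Prob_{a_k}\to\Prob_a$ in total variation, $\delta$ has level $q$ for $a$. For the same reason, the Neyman--Pearson test $\delta_\theta$ for $(a,q)$, multiplied by a factor tending to $1$, has level $q_k$ for $a_k$. Hence $\E_\theta\delta\ge\beta^*(\theta)$ for every $\theta>a$. By Lemma~\ref{L:Loss}, $\delta=\delta_\theta$ almost surely for each such $\theta$.

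This is impossible. The tests $\delta_\theta$ reject on triangles $\{A+(\theta+a)V<c\}$ with different slopes. The law of $(A,V)$ charges every non-empty open subset of $(0,\infty)^2$, because Wiener measure has full support.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:CI}]
The coverage is exact because $F_\alpha$ is continuous. Let $\theta<\theta'$ and $\bar\theta=(\theta+\theta')/2$. By~\eqref{E:LR},
\[ d\Prob_{\theta'}/d\Prob_\theta=\exp\big((\theta'-\theta)V(\hat\theta-\bar\theta)\big). \]
Integrate this over $\{\hat\theta>\tau\}$ if $\tau\ge\bar\theta$, and over $\{\hat\theta\le\tau\}$ otherwise. In both cases $\Prob_{\theta'}(\hat\theta\le\tau)\le\Prob_\theta(\hat\theta\le\tau)$. So the confidence set is an interval.

Now let $a\to\infty$ with $q$ fixed. By Lemma~\ref{L:LLT},
\[ \frac{\hat\theta-a}{\sqrt{2a}}=\frac{Z_a-N_a^2/(2\sqrt{2a})}{2aV} \]
is asymptotically standard normal under $\Prob_a$. The critical value for $\hat\theta$ is thus $\tau=a+\varsigma(z+o(1))\sqrt{2a}$. Since $\{\hat\theta>\tau\}=\{A+2\tau V<1\}$, the test is the Neyman--Pearson test against $2\tau-a=\theta(z+o(1))$. Apply~\eqref{E:Env} and Theorem~\ref{T:Main}(ii), and note that $\kappa\sim1/(16a^2)$.
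\end{proof}

\section{Ornstein--Uhlenbeck processes and unit roots}\label{S:OU}

In this section we test $\theta=0$ against $\theta>0$ in~\eqref{E:OU} and let $q\to0$. This model is the limit of a Gaussian autoregression of length $n$ with root $1-\theta/n$; see~\cite{ERS96}. All our statements concern the limit model. Here
\[ a=0,\qquad m=2z^2,\qquad\sigma=z/2=\sqrt{m/8},\qquad\kappa=1/(8z^4),\qquad z\sim\sqrt{2\ell}. \]

\subsection{The model without trend}

\begin{proof}[Proof of Theorem~\ref{T:Unit}]
Now $z_\infty=\infty$ and $K_\infty(w)=\max_x(x-w)^2\varphi(x)$. We have $K_\infty(0)=2\varphi(\sqrt2)$ and $K_\infty(w)\ge(\sqrt2+|w|)^2\varphi(\sqrt2)$, so $w=0$ is the unique minimizer. Since
\[ \frac{2\varphi(\sqrt2)}{8z^3}\sim\frac{\ell^{-3/2}}{16e\sqrt\pi}, \]
parts (i) and (ii) follow from Theorem~\ref{T:Main}.

Both tests in (iii) reject for small values of $V+kA$. For the second one $k=0$. For the first one $k=1/(2\tau)$, where $\tau$ is the critical value for $\hat\theta$, and we claim that $\tau\sim m$. If $r<1$, then $\Prob_m(\hat\theta>rm)\to1$ by Lemma~\ref{L:LLT}, whereas $\beta^*(m)\to1/2$. So $\{\hat\theta>rm\}$ eventually has size larger than $q$. If $r>1$ and $\gamma=rm$, then Markov's inequality and $\E_0e^{-\gamma^2V/2}=(\cosh\gamma)^{-1/2}$ give
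\[ \Prob_0(\hat\theta>\gamma)\le\Prob_0\big(V<1/(2\gamma)\big)\le\sqrt2\,e^{-\gamma/4}=\sqrt2\,e^{-rz^2/2}=o(q). \]
This proves the claim.

In local coordinates, both tests therefore reject when
\[ U>c_0+(d_m-\varrho_m\xi)/\sigma,\qquad\varrho_m=(1-mk)/4\to\varrho, \]
for some constants $d_m$, with $\varrho=1/8$ and $\varrho=1/4$ respectively. Apply Lemma~\ref{L:Size}(ii) with $c=c_0$, $\eps=1/\sigma$ and $h_m(\xi)=d-\varrho_m\xi$ for fixed $d$. The limit is $\varphi(0)(1-e^{-d}(1-2\varrho)^{-1/2})$. By monotonicity in $d$ we get $d_m\to d_\infty=-\frac12\ln(1-2\varrho)$.

For moderate $x$, the power of $\Ind(U>c_0)$ at $\theta(x)$ minus the power of our test is
\[ \frac1\sigma\int_\R\int_0^{d_m-\varrho_mn^2}p_x(c_0+v/\sigma,n)\,dv\,dn. \]
By~\eqref{E:Dens} this is at most $Ce^{-|x|}/\sigma$ in modulus. It equals $(\varphi(x)(d_\infty-\varrho)+o(1))/\sigma$ uniformly for bounded $x$. The test $\Ind(U>c_0)$ has shortcoming $o(1/\sigma)$ by Proposition~\ref{P:Short}. For $|x|>\bar x$ the loss of our test is $O(m^{-3})$, by the last two estimates in the proof of that proposition. So its shortcoming is asymptotic to
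\[ \frac{\varphi(0)(d_\infty-\varrho)}\sigma\sim\frac{-\frac12\ln(1-2\varrho)-\varrho}{\sqrt{\pi\ell}}. \]
Inserting $\varrho=1/8$ and $\varrho=1/4$ gives (iii).
\end{proof}

\subsection{The model with a linear trend}

Suppose that we observe $Y_s+\mu s$, $0\le s\le1$, with $\mu$ unknown. As in~\cite{ERS96} we consider tests that are invariant under changes of $\mu$, that is, functions of $B_s=Y_s-sY_1$. The envelope and $\Delta^*$ are now defined within this class. Put
\[ \tilde Y=-3\int_0^1sB_s\,ds,\qquad\tilde A=\tilde Y^2,\qquad\tilde V=\int_0^1(B_s+s\tilde Y)^2ds. \]
Under $\Prob_0$ the variable $Y_1$ is standard normal and independent of $B$. Integrating it out of~\eqref{E:LR} shows that the likelihood ratio of $B$ is
\begin{equation}\label{E:LRTrend}
P(\theta)^{-1/2}\exp\Big(\frac\theta2-\frac{\theta^2}2\big(\tilde V+k(\theta)\tilde A\big)\Big),
\end{equation}
where $P(\theta)=1+\theta+\theta^2/3$ and $k(\theta)=(1+\theta)/(3P(\theta))$.

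The DF-GLS test of~\cite{ERS96} with tuning value $\bar\theta$ is the $t$-test computed from the path $B_s+(1-\lambda)s\tilde Y$ in place of $Y$, where $\lambda=(1+\bar\theta)/P(\bar\theta)$. As there, we choose $\bar\theta$ with $\beta^*(\bar\theta)=1/2$.

\begin{theorem}\label{T:Trend}
For invariant tests in the model with a linear trend, parts (i) and (ii) of Theorem~\ref{T:Unit} hold as $q\to0$ with the same constants, when $\delta_S$ is replaced by the DF-GLS test.
\end{theorem}

\begin{proof}
We check the properties of the model that were used in Sections~\ref{SS:Coord}--\ref{SS:Proof}. Lemma~\ref{L:Loss} holds in any model with equivalent laws. Lemma~\ref{L:LLT} holds with $(\tilde V,\tilde Y)$ in place of $(V,Y_1)$, as we show in Section~\ref{S:Details}.

Define $U=\sqrt{2m^3}\,(1/(2m)-\tilde V-k(m)\tilde A)$ and $N=\sqrt{2m}\,\tilde Y$. By~\eqref{E:LRTrend}, formula~\eqref{E:LRU} holds with the same $\sigma_x$ and with $\eps_x=\sqrt{m/2}\,(k(m)-k(\theta))$. Since $k(\theta)=\theta^{-1}+O(\theta^{-2})$ and $k'(\theta)=-\theta^{-2}+O(\theta^{-3})$, both~\eqref{E:Scales} and~\eqref{E:Dens} follow as before.

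The density in~\eqref{E:LR0} gains the constant factor $P(m)^{1/2}\asymp m$, and so do the normalizations in Lemma~\ref{L:Size}. The comparison with $q$ in that lemma is unchanged, because $e^{\sigma|c|}$ grows faster than any power of $m$ when $c_\infty\ne0$.

Lemma~\ref{L:Mono} was needed only to show that the Neyman--Pearson tests and the $t$-test have monotone power, and here only $\theta\ge0$ matters. For $0\le\theta<\theta'$, formula~\eqref{E:LR} shows that $d\Prob_{\theta'}/d\Prob_\theta$ is proportional to $e^{-Q}$ with a non-negative quadratic form $Q$. So the covariance of $Y$ under $\Prob_{\theta'}$ is smaller than under $\Prob_\theta$. Anderson's inequality~\cite{And55} states that the centered Gaussian law with the smaller covariance gives at least as much mass to every symmetric convex set. The Neyman--Pearson regions are symmetric convex sets of paths $Y$, and so is the DF-GLS region with a positive critical value.

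It remains to check Lemma~\ref{L:t}. By~\eqref{E:Env} and~\eqref{E:EnvMono} we have $\bar\theta\sim m$, so $\lambda=O(1/m)$. The detrended path has squared endpoint $(1-\lambda)^2\tilde A$ and squared $L_2$-norm $\tilde V+\lambda^2\tilde A/3$. With the function $G$ from the proof of Lemma~\ref{L:t}, the DF-GLS region is therefore
\[ \big\{\tilde V<G((1-\lambda)^2\tilde A)-\lambda^2\tilde A/3\big\}. \]
The Lipschitz constant of $G$ is $O(1/m)$, and $k(m)=1/m+O(m^{-2})$. So the boundary $g$ differs from the one in Lemma~\ref{L:t} by $O(m^{-3/2}\xi)$. Also $\eps_x$ changes by $O(m^{-2})$ for bounded $x$. The bounds of that lemma thus remain true.

Hence Theorem~\ref{T:Main} holds in this model for $a=0$ and the alternative $H_+$. The first paragraph of the proof of Theorem~\ref{T:Unit} completes the argument.
\end{proof}

\section{Remaining proofs}\label{S:Details}

\begin{proof}[Proof of Lemma~\ref{L:LLT}]
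For $\gamma>0$ we have the classical formula~\cite[Part~II, 1.1.9.7]{BS02}
\[ \E_0\big[e^{-\gamma^2V/2};\,Y_1\in dy\big]=\Big(\frac\gamma{2\pi\sinh\gamma}\Big)^{1/2}\exp\Big(-\frac{\gamma y^2}2\coth\gamma\Big)\,dy. \]
For each $y$ it extends analytically to the sector $|\arg\gamma|<\pi/4$. There the density on the right can be written as
\begin{equation}\label{E:Kernel}
(1+e_1(\gamma))\Big(\frac\gamma\pi\Big)^{1/2}\exp\Big(-\frac\gamma2-\frac{\gamma y^2}2(1+e_2(\gamma))\Big),
\end{equation}
where $e_1(\gamma),e_2(\gamma)\to0$ uniformly as $|\gamma|\to\infty$.

Let $\lambda=\lambda_0+it$ with $\lambda_0\in\{-2,0,2\}$ and $t\in\R$. For large $\theta$ put
\[ \omega=\big(1+\lambda\sqrt{8/\theta}\big)^{1/2},\qquad\omega_0=\big(1+\lambda_0\sqrt{8/\theta}\big)^{1/2},\qquad\gamma=\theta\omega. \]
Then $\gamma$ lies in the sector and $|\gamma|\ge\theta\omega_0\to\infty$. By~\eqref{E:LR} and~\eqref{E:Kernel} we have $\E_\theta[e^{\lambda Z_\theta};N_\theta\in dn]=M(\lambda,n)\,dn$, where
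\begin{equation}\label{E:M}
M(\lambda,n)=(1+e_1)\Big(\frac\omega{2\pi}\Big)^{1/2}\exp\Big(\frac{\theta(\omega-1)^2}4-\frac{n^2}4\big(1+\omega(1+e_2)\big)\Big).
\end{equation}
For fixed $\lambda$ we have $\omega\to1$ and $\theta(\omega-1)^2/4=2\lambda^2/(\omega+1)^2\to\lambda^2/2$. Thus $M(\lambda,n)\to e^{\lambda^2/2}\varphi(n)$, locally uniformly in $n$.

To dominate $M$, note that $\operatorname{Re}(\omega^2)=\omega_0^2$, so
\[ \operatorname{Re}\big((\omega-1)^2\big)=(\omega_0-1)^2-2(\operatorname{Re}\omega-\omega_0), \]
and that $\theta(\omega_0-1)^2$ is bounded. With $v=t\sqrt{8/\theta}$ we have $2(\operatorname{Re}\omega)^2=\omega_0^2+\sqrt{\omega_0^4+v^2}$. Hence, for some $c>0$ and all large $\theta$,
\[ \theta(\operatorname{Re}\omega-\omega_0)\ge c\,\theta\min(v^2,|v|^{1/2})\ge c\min(t^2,|t|^{1/2}). \]
Furthermore, $|\omega|\le C(1+|t|)^{1/2}$ and $\operatorname{Re}(\omega(1+e_2))\ge\omega_0(1-\sqrt2|e_2|)\ge4/5$. It follows that
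\begin{equation}\label{E:MBound}
|M(\lambda_0+it,n)|\le C(1+|t|)\exp\big(-\tfrac c2\min(t^2,|t|^{1/2})-2n^2/5\big).
\end{equation}
The right-hand side is integrable in $t$. By Fourier inversion the density $f_\theta$ exists, and
\[ e^{\lambda_0\zeta}f_\theta(\zeta,n)=\frac1{2\pi}\int_\R e^{-it\zeta}M(\lambda_0+it,n)\,dt. \]
The choices $\lambda_0=\pm2$ give the bound. The choice $\lambda_0=0$ and dominated convergence give the limit.

Now consider $(\tilde V,\tilde Y)$. Under $\Prob_\gamma$ the variable $\tilde Y=Y_1-3\int_0^1sY_s\,ds$ is centered normal with variance
\[ \upsilon(\gamma)=\int_0^1\Big(e^{-\gamma(1-r)}-3\int_r^1se^{-\gamma(s-r)}ds\Big)^2dr. \]
This is an entire function of $\gamma$. In the sector the inner integral is $O(1/|\gamma|)$, so $\upsilon(\gamma)=1/(2\gamma)+O(|\gamma|^{-2})$. By~\eqref{E:LRTrend}, for $\gamma>0$,
\[ \E_0\big[e^{-\gamma^2\tilde V/2};\,\tilde Y\in dy\big]=\Big(\frac{P(\gamma)}{2\pi\upsilon(\gamma)}\Big)^{1/2}\exp\Big(-\frac\gamma2+\frac{\gamma^2k(\gamma)y^2}2-\frac{y^2}{2\upsilon(\gamma)}\Big)\,dy. \]
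This extends analytically to all large $\gamma$ in the sector, where the density is $P(\gamma)^{1/2}$ times an expression of the form~\eqref{E:Kernel}. Using~\eqref{E:LRTrend} once more, we obtain~\eqref{E:M} with two changes. There is an additional factor $(P(\gamma)/P(\theta))^{1/2}=(1+o(1))\omega$, and the summand $1$ in the coefficient of $n^2/4$ becomes $\theta k(\theta)=1+o(1)$. Neither change affects the limit of $M$ or the bound~\eqref{E:MBound}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:t}]
Let $F(v)=2av+2\tau\sqrt v$. Then $S>\tau$ if and only if $F(V)<1-A$, that is, if and only if $V<G(A)$, where $G(A)=F^{-1}((1-A)^+)$. The function $G$ is convex and non-increasing. The choice of $\tau$ gives $F(1/(2\theta))=1$ and $F'(1/(2\theta))=\theta+a$. Hence $G(0)=1/(2\theta)$ and $G'(0)=-1/(\theta+a)$, and the remainder
\[ E(A)=G(A)-G(0)+\frac A{\theta+a} \]
satisfies $0\le E(A)\le A/(\theta+a)$.

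We have $|F''(v)|\le F'(v)/(2v)$ and $F'(v)\ge F(v)/(2v)$. For $A\le1/2$ and $v=G(A)$ this gives
\[ G''(A)=\frac{|F''(v)|}{F'(v)^3}\le\frac{2v}{F(v)^2}\le\frac4\theta. \]
So $E(A)\le2A^2/\theta$ for $A\le1/2$. For $A>1/2$ the same bound follows from $E(A)\le A/\theta$.

With $A=\xi/(2m)$, the inequality $V<G(A)$ is equivalent to $U>g(\xi)$, where
\[ g(\xi)=\sqrt{2m^3}\Big(\frac1{2m}-G(A)-\frac A{m+a}\Big)=\frac{mx}\theta-\eps_x\xi-\sqrt{2m^3}\,E(A). \]
The bound $E(A)\le2A^2/\theta$ gives the first estimate. The bounds $0\le E(A)\le A/(\theta+a)$ give
\[ -\frac{\sqrt{m/2}}{m+a}\,\xi\le g(\xi)-g(0)\le-\eps_x\xi. \]
Here $\bar\sigma\eps_x\to0$ and $\sqrt{m/2}/(m+a)\to0$. Moreover, uniformly in moderate $x'$,
\[ \sigma_{x'}\frac{\sqrt{m/2}}{m+a}=\frac{\theta(x')^2-a^2}{4m(m+a)}\le\frac14+o(1). \]
This gives the second estimate.
\end{proof}

\end{document}
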